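# Variance Collapse in Quantile Propagation for Gaussian Processes with Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile propagation (QP) replaces the moment matching of expectation propagation (EP) by a Wasserstein projection, which keeps the local mean and lowers the local variance. We show that these reductions can accumulate until no variance is left. Our main setting is Gaussian process classification with a zero-mean prior and the label-noise threshold likelihood, where EP always has a fixed point. We prove the following. (1) An exact identity bounds the sum of QP's standardized variance reductions by the number of distinct inputs. (2) For small label noise, two opposite labels at one input leave QP without any fixed point, although the posterior is Gaussian and EP's fixed point is exact. (3) At every noise level, repeated cancelling labels force the fixed-point variance to zero under every continuous, equivariant rule that keeps EP's mean and strictly lowers its variance. (4) On well-specified data with $n$ labels at each of $d$ fixed inputs, the probability that QP has a fixed point tends to a limit in $[2^{-d},1/2]$, and the fixed points that exist shrink to the origin at rate $n^{-1/4}\log n$. Finally, for a constructed oscillating likelihood, the EP iteration converges to a nearly exact answer while the variance of the QP iteration decays geometrically to zero.

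## 1 Introduction

**Quantile Propagation.** EP approximates a Gaussian process (GP) posterior by repeatedly fitting a Gaussian to a univariate tilted distribution (Opper and Winther, 2000; Minka, 2001). Zhang et al. (2020) proposed making this fit in the $L^2$ Wasserstein distance. For a given tilted distribution, their method, QP, returns the same mean as EP and a smaller variance. They offer it, for general factorized likelihoods, as a remedy for over-estimated variances. Their comparison concerns a single update, and they leave the comparison of fixed points open. We ask how far such a correction can be taken once all the updates interact.

**Label Noise.** We study classification in which the label is the sign of the latent function, flipped with probability $\varepsilon\in(0,1/2)$. This is one of the original applications of EP. The likelihood is bounded away from zero and says nothing about the scale of the latent function, so that scale must come from the prior. EP respects this exactly. QP treats every variance reduction as further evidence that the scale is small.

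**Contributions.** Throughout, the prior has mean zero and the hyper-parameters are fixed.

First, in Sec. 4, we show that a QP fixed point $q$ on $d$ distinct inputs satisfies
$$\mathbb E_q[\boldsymbol f^{\mathrm T}K^{-1}\boldsymbol f]=d-\sum_i\beta_i ,$$
where $\beta_i>0$ is the standardized squared Wasserstein error of the $i$th local fit. The exact posterior and every EP fixed point give the value $d$.

Second, in Sec. 5, we show that the right-hand side can be exhausted. For small $\varepsilon$, two labels suffice to remove every fixed point. With two distinct inputs and a smooth likelihood, every QP fixed point can under-estimate the variance by an arbitrarily large factor. A gentler correction does not help. Under every continuous rule that commutes with rescaling and reflection, keeps the mean and strictly lowers the variance, repeated cancelling labels force the variance of any fixed point to zero.

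Third, in Sec. 6, we draw the labels from the model itself, with many labels at each of finitely many inputs. We find the limiting probability that QP has a fixed point, which is at most $1/2$, and the exact rate at which its fixed points collapse.

Finally, in Sec. 7, we construct a likelihood for which the sequential QP iteration starts at the exact posterior and tends to a point mass, while the EP iteration converges and stays accurate.

Our counterexamples use likelihoods that are not log-concave. They do not cover the plain probit model of the classification experiments of Zhang et al. Outside Sec. 7 our statements concern fixed points, and we do not claim that the ordinary EP iteration finds them.

## 2 Related Work

The closest work is that of Zhang et al. (2020), from which we take the QP update and the one-step variance inequality. The same univariate Wasserstein error appears in the normality test of del Barrio et al. (1999). Wang and Wei (2026) study the Wasserstein-nearest Gaussian in several dimensions and note that it differs from the moment-matching one. These results concern a single projection. We know of no earlier result on the non-existence or collapse of QP fixed points.

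Minka (2001) identifies **EP fixed points** with stationary points of an energy and argues that they exist for bounded factors. Heskes and Zoeter (2002) and Opper and Winther (2005) give double-loop algorithms for such energies. Proposition 1 below is a version of this known existence result. Dehaene and Barthelmé (2015, 2018) bound the error of EP for smooth factors. Cunningham et al. (2011) show that repeated factors can make EP inaccurate. Our examples also repeat factors, but in the basic one they cancel and EP is exact.

The **label-noise likelihood** is used with EP by Opper and Winther (2000), Minka (2001) and Kim and Ghahramani (2006), and in a multi-class form by Hernández-Lobato et al. (2011). Our identity is a scaling relation of the kind called a virial identity in physics. We also use the classical technique of counting sign changes (Karlin, 1968).

## 3 Prerequisites

We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

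### 3.1 Gaussian Process Models with Label Noise

The latent values at $d$ distinct inputs have the prior $\boldsymbol f\sim\mathcal N(\boldsymbol 0,K)$, with $K$ positive definite. There are $N$ labels $y_i\in\{\pm1\}$, and $i\sim j$ means that label $i$ was observed at input $j$. Its likelihood is $\ell(y_if_j)$, where
$$\ell(x)=\varepsilon+\eta\,\mathbf 1\{x>0\},\qquad \eta=1-2\varepsilon,\qquad 0<\varepsilon<1/2 .$$

### 3.2 Expectation Propagation

Each likelihood factor is replaced by a site $\exp(\nu_if_j-\tau_if_j^2/2)$, where $\tau_i$ may be negative. The prior and the sites give $q=\mathcal N(\boldsymbol\mu,\Sigma)$, with
$$\Sigma^{-1}=K^{-1}+T,\qquad T=\operatorname{diag}\Big(\sum_{i\sim j}\tau_i\Big),\qquad(\Sigma^{-1}\boldsymbol\mu)_j=\sum_{i\sim j}\nu_i .$$
Put $\sigma_j^2=\Sigma_{jj}$ and $t_j=\mu_j/\sigma_j$. The cavity $\mathcal N(a_i,c_i)$ of a label $i\sim j$ is defined by
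$$1/c_i=1/\sigma_j^2-\tau_i,\qquad a_i/c_i=\mu_j/\sigma_j^2-\nu_i .$$
The tilted distribution is the normalized product of the cavity and the likelihood factor.

A *rule* assigns a Gaussian to each tilted distribution, and an update resets the site to this Gaussian divided by the cavity. The rule of EP matches the mean and variance. A *fixed point* is a choice of sites for which $q$ and all cavities are proper, and the rule sends each tilted distribution to the corresponding marginal $\mathcal N(\mu_j,\sigma_j^2)$. Since $\ell\ge\varepsilon$, a tilted distribution exists only if its cavity is proper. Fixed points do not depend on damping or on the order of the updates.

**Proposition 1.** *If all likelihood factors take values in $[\varepsilon,1-\varepsilon]$, then EP has a fixed point with $\mathrm{KL}(q\,\|\,\mathcal N(\boldsymbol 0,K))\le N\log\frac{1-\varepsilon}{\varepsilon}$.*

For completeness, a proof is given in Appx. A.

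### 3.3 Wasserstein Projection

Let $P$ be a univariate law with mean $m_P$, variance $v_P$ and quantile function $Q$. Set $S(P)=\int_0^1Q(u)\Phi^{-1}(u)\,\mathrm du$. Expanding the squared $L^2$ distance between quantile functions gives
$$\mathrm W_2^2(P,\mathcal N(m,\sigma^2))=(m_P-m)^2+(S(P)-\sigma)^2+v_P-S(P)^2. \tag{1}$$
The rule of QP returns the minimizer $\mathcal N(m_P,S(P)^2)$. We have $S(P)^2<v_P$ unless $P$ is Gaussian. The quantities $m_P$, $v_P$ and $S(P)$ are continuous in $\mathrm W_2$.

If $P$ has a density bounded by $L$, then $Q(u)-u/L$ is nondecreasing, so its integral against $\Phi^{-1}$ is nonnegative. Hence
$$S(P)\ge\frac1L\int_0^1u\,\Phi^{-1}(u)\,\mathrm du=\frac1{2\sqrt\pi L}. \tag{2}$$
We also use the inequality $\mathrm W_2^2(P,\mathcal N(z,1))\le2\,\mathrm{KL}(P\,\|\,\mathcal N(z,1))$ of Talagrand (1996).

## 4 The Scale Identity

In this section, we reduce the fixed-point conditions to a one-parameter family of distributions and derive the identity behind our fixed-point results.

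### 4.1 Shrinking Rules

Let $P_z$ have density $\ell(x)\phi(x-z)/Z(z)$, where $Z(z)=\varepsilon+\eta\Phi(z)$. The $i$th tilted distribution is the law of $y_i\sqrt{c_i}\,X$, where $X\sim P_{z_i}$ and $z_i=y_ia_i/\sqrt{c_i}$. Put $h=Z'/Z=\eta\phi/Z$. The laws $P_z$ form an exponential family in $z$, so their mean and variance are
$$M=z+h,\qquad V=M'=1-hM. \tag{3}$$
Here we used $h'=-hM$. The function $M$ is strictly increasing and has a unique zero $z_0<0$. At this point $V=1$ and $h=|z_0|$.

**Definition 1.** *A rule is* admissible *if it preserves the mean, commutes with the maps $f\mapsto\lambda f$ for $\lambda\ne0$, and assigns to $P_z$ a standard deviation $s(z)>0$ that is continuous in $z$. Its* defect *is $\beta=V-s^2$. An admissible rule is* shrinking *if $\beta>0$ everywhere. It is* light-tailed *if $\beta(z)=o(|z|\phi(z))$ as $|z|\to\infty$.*

EP is admissible with $\beta=0$. QP is shrinking, and by (1) its defect $\beta(z_i)$ is the squared Wasserstein error of the $i$th fit divided by $c_i$. Write $t(z)=M(z)/s(z)$. The next lemma is proved in Appx. B.

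**Lemma 1.** *For QP, (a) $z\mapsto t(z)$ is an increasing homeomorphism of $\mathbb R$, and (b) $\beta(z)\sim b_\pm\phi(z)/|z|^3$ as $z\to\pm\infty$, with constants $b_\pm>0$ depending on $\varepsilon$.*

QP is therefore light-tailed. So is every rule whose variance is a fixed convex combination of those of EP and QP.

For a light-tailed rule, (3) gives $M=z+O(\phi(z))$ and $s=1+O(|z|\phi(z))$. Hence $t=t(z)$ satisfies $t^2-z^2=O(|z|^3\phi(z))$, and
$$h(z)M(z)=\frac{\eta\,t\,\phi(t)}{\ell(t)}\Big(1+O\big(|t|^3\phi(t)\big)\Big)\qquad(|t|\to\infty). \tag{4}$$

### 4.2 Fixed-Point Equations

Given the numbers $z_i$, define
$$A_j=\sum_{i\sim j}h(z_i)M(z_i),\qquad B_j=\sum_{i\sim j}\beta(z_i).$$

**Lemma 2.** *Let $q=\mathcal N(\boldsymbol\mu,\Sigma)$ with $\Sigma^{-1}-K^{-1}$ diagonal. Then $q$ comes from a fixed point of a given admissible rule iff there are $z_i$ with $t(z_i)=y_it_j$ for $i\sim j$ such that, for every $j$,*
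$$\sigma_j(K^{-1}\boldsymbol\mu)_j=\sum_{i\sim j}y_ih(z_i)s(z_i), \tag{5}$$
$$1-(K^{-1}\Sigma)_{jj}=\sum_{i\sim j}\big(1-s(z_i)^2\big)=A_j+B_j. \tag{6}$$

*Proof.* The rule sends the $i$th tilted distribution to $\mathcal N(\mu_j,\sigma_j^2)$ iff $t(z_i)=y_it_j$ and $c_i=\sigma_j^2/s(z_i)^2$. The site determined by this marginal and this cavity satisfies
$$\tau_i\sigma_j^2=1-s(z_i)^2,\qquad\sigma_j(\nu_i-\tau_i\mu_j)=\sigma_j\frac{\mu_j-a_i}{c_i}=y_ih(z_i)s(z_i).$$
These sites reproduce $q$ iff $(K^{-1}\boldsymbol\mu)_j=\sum_{i\sim j}(\nu_i-\tau_i\mu_j)$ and $(\Sigma^{-1}-K^{-1})_{jj}=\sum_{i\sim j}\tau_i$ for all $j$. Multiplying the two conditions by $\sigma_j$ and $\sigma_j^2$ respectively gives (5) and (6). □

Multiplying (5) by $t_j$ gives
$$\mu_j(K^{-1}\boldsymbol\mu)_j=A_j, \tag{7}$$
which is equivalent to (5) when $t_j\ne0$.

**Theorem 1.** *In the model of Sec. 3.1, the exact posterior satisfies $\mathbb E[\boldsymbol f^{\mathrm T}K^{-1}\boldsymbol f]=d$. Every fixed point of an admissible rule satisfies*
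$$\mathbb E_q[\boldsymbol f^{\mathrm T}K^{-1}\boldsymbol f]=d-\sum_{i=1}^N\beta(z_i).$$
*In particular, $\sum_i\beta(z_i)<d$.*

*Proof.* Under the prior, the length and direction of $K^{-1/2}\boldsymbol f$ are independent. The likelihood depends only on the direction, so the length keeps its prior law. At a fixed point, (6) and (7) give $(K^{-1}\Sigma)_{jj}+\mu_j(K^{-1}\boldsymbol\mu)_j=1-B_j$. Summing over $j$ proves the identity. □

### 4.3 Noise-Free Labels

Lemma 2 and Theorem 1 also hold for $\varepsilon=0$. In that case QP loses only a bounded fraction of the scale.

**Proposition 2.** *If $\varepsilon=0$, every QP fixed point has $\mathbb E_q[\boldsymbol f^{\mathrm T}K^{-1}\boldsymbol f]>3d/4$.*

*Proof.* The function $I=\phi\circ\Phi^{-1}$ is concave with $I(0)=0$. The increasing map $\Lambda$ from $\mathcal N(0,1)$ to $P_z$ has derivative $\Lambda'(x)=Z\,I(u)/I(Zu)\le1$, where $u=\Phi(-x)$. Let $\lambda_k$ be its coefficients in the orthonormal Hermite basis. Then $s=\lambda_1=\mathbb E\Lambda'$ and $\sum_kk\lambda_k^2=\mathbb E\Lambda'^2\le s$. Thus
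$$\beta=\sum_{k\ge2}\lambda_k^2\le\frac{s-s^2}2\le\frac{1-s^2}4 .$$
By (6), $\sum_i(1-s(z_i)^2)=d-\operatorname{tr}(K^{-1}\Sigma)<d$. Now apply Theorem 1. □

Sec. 6 shows that no positive lower bound of this kind holds for any $\varepsilon>0$.

## 5 Conflicting Labels

Two opposite labels at one input cancel, because $\ell(f)\ell(-f)=\varepsilon(1-\varepsilon)$ for $f\ne0$. The *balanced model* has one input, the prior $\mathcal N(0,\gamma)$, and $n/2$ labels of each sign, where $n\ge2$ is even. Its exact posterior is its prior.

### 5.1 Exactness of EP

**Theorem 2.** *In the balanced model, an admissible rule has a zero-mean fixed point iff $n\beta(z_0)<1$. The variance of this fixed point is*
$$\sigma^2=\gamma\,\big(1-n\beta(z_0)\big).$$
*EP has exactly one fixed point, and it gives the exact posterior.*

*Proof.* If $\mu=0$, then every $z_i$ equals $z_0$. Equation (5) holds, and (6) reads $1-\sigma^2/\gamma=n\beta(z_0)$. This proves the first two claims.

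It remains to exclude $\mu\ne0$ for EP. Put $R=h\sqrt V\exp(M^2/(2V))$. From $h'=-hM$ and $V'=h(M^2-V)$ we obtain
$$(\log R)'=\frac{V'}{2V}\Big(1-\frac{M^2}V\Big)=-\frac{h\,(M^2-V)^2}{2V^2}\le0. \tag{8}$$
By symmetry, suppose that $t=\mu/\sigma>0$. Positive labels then have $z_i>z_0$, and negative labels have $z_i<z_0$. The right side of (5) equals $e^{-t^2/2}\sum_iy_iR(z_i)\le0$. The left side is positive, a contradiction. □

The variance of QP's zero-mean fixed point thus falls linearly in the number of labels, and the fixed point disappears after finitely many.

### 5.2 Two Labels Suffice for QP

With a single label the cavity is the prior, so a fixed point exists. With two labels this can fail.

**Theorem 3.** *There is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and every even $n\ge2$, QP has no fixed point in the balanced model.*

*Proof.* Suppose that fixed points exist along a sequence $\varepsilon\to0$, with $n$ allowed to vary. By symmetry, let $t=\mu/\sigma\ge0$. By Lemma 1(a), the positive labels share a value $z_+\ge z_0$ and the negative labels share a value $z_-\le z_0$. Subscripts $\pm$ denote evaluation at these points. Equations (5) and (6) give
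$$h_-s_-\le h_+s_+,\qquad s_+^2+s_-^2>2-2/n\ge1. \tag{9}$$
Multiplying the first inequality by $t$ gives
$$t\,h_-s_-=h_-|M_-|\le h_+M_+=1-V_+<1. \tag{10}$$
In particular, $V_+\le1$ and $V_-<2$.

We need three observations about the limit $\varepsilon\to0$.

(i) For fixed $z$, $M(z)$ tends to the mean of $\mathcal N(z,1)$ conditioned to be positive. Since $M$ is increasing, $\limsup M(z)\le0$ along a sequence forces $z\to-\infty$. In particular, $z_0\to-\infty$.

(ii) If $M(z)\to0$ and $V(z)$ stays bounded, then $s(z)\to0$. Indeed, $z\to-\infty$ by (i). For $X\sim P_z$, comparison with an exponential law gives $\mathbb E[X\mid X>0]\le1/|z|$, so $\mathbb E|X|\le2/|z|-M\to0$. Also $s=\mathbb E[XU]$ for a suitably coupled standard normal $U$. Hence, for every $L>0$,
$$s\le L\,\mathbb E|X|+(\mathbb EX^2)^{1/2}\big(\mathbb E[U^2;|U|>L]\big)^{1/2}.$$
Take the limit along the sequence and then let $L\to\infty$.

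(iii) For $\varepsilon\le1/4$ and $z\le0$, the density of $P_z$ is at most $\max\{\phi(0),2h\}$. For $z\ge0$ we have $Z\ge1/2$, so the density is at most $1$ and $h\le2\phi(z)$.

Now $h_-+|M_-|=|z_-|\to\infty$, while $h_-|M_-|<1$. After passing to a subsequence, one of two cases holds.

*Case 1: $M_-\to0$ and $h_-\to\infty$.* By (ii), $s_-\to0$. Since $s_+^2\le V_+\le1$, (9) gives $s_+\to1$ and $V_+\to1$. By (2) and (iii), $h_-s_-\ge1/(4\sqrt\pi)$, so (10) gives $t\to0$. Then $M_+=ts_+\to0$, and (ii) gives $s_+\to0$. This is a contradiction.

*Case 2: $|M_-|\to\infty$.* Here $t\ge|M_-|/\sqrt2\to\infty$. Lemma 1(a), (2) and (iii) give $t\le2\sqrt\pi(1+\max\{z_+,0\})$, so $z_+\to\infty$. The density of $P_z$ relative to $\mathcal N(z,1)$ is at most $1/\Phi(z)$. Talagrand's inequality therefore gives $\beta_+\le-2\log\Phi(z_+)$, uniformly in $\varepsilon$. Together with $h_+\le2\phi(z_+)$, this shows that $t^2-z_+^2\to0$ and
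$$h_+s_+e^{t^2/2}\le2\phi(0)+o(1).$$
On the other side, $r\mapsto r\exp(M_-^2/(2r^2))$ decreases on $(0,|M_-|]$, and eventually $s_-\le\sqrt{V_-}\le|M_-|$. By (8),
$$h_-s_-e^{t^2/2}\ge R(z_-)\ge R(z_0)=|z_0|\to\infty .$$
This contradicts (9). □

The loss of variance does not require identical inputs or a discontinuous likelihood. Consider two inputs with labels $+1$ and $-1$, the likelihood $\varepsilon+\eta\Phi(yf)$, and $K=\gamma\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$ with $0<\rho<1$. The squared exponential kernel produces every such $K$.

**Corollary 1.** *Fix $0<\varepsilon<\varepsilon_0$ and $\delta>0$. If $\gamma$ is large enough and $\rho$ is close enough to $1$, then in this two-input model:*

*(a) the exact posterior and some EP fixed point have both marginal variances within $\delta\gamma$ of $\gamma$;*

*(b) every QP fixed point, if there is one, has both marginal variances below $\delta\gamma$.*

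The proof is a compactness argument, given in Appx. C.

### 5.3 Arbitrary Kernels and Shrinking Rules

The next result holds at every noise level and for arbitrarily mild corrections.

**Theorem 4.** *In the model of Sec. 3.1, fix $K$, $\varepsilon$ and a shrinking rule. Let input $j$ carry $n$ labels, and let the data at the other inputs be arbitrary.*

*(a) There is a sequence $L_n\to\infty$, independent of the labels, such that every fixed point has $|t_j|\ge L_n$ and $\sigma_j^2\le dK_{jj}/(1+L_n^2)$.*

*(b) Let the rule be light-tailed and let $\delta>0$. There is $n_0$, independent of the labels, such that no fixed point exists when $n\ge n_0$ and each sign makes up at least a fraction $\varepsilon+\delta$ of the labels at input $j$.*

*Proof.* (a) Since $s\le\sqrt V$ and $V$ is bounded, the set $\{z:|t(z)|\le L\}$ is compact for each $L$. On it, $\beta$ has a minimum $\beta_L>0$. If $|t_j|\le L$, Theorem 1 gives $n\beta_L<d$, which fails for large $n$. This yields $L_n$. Theorem 1 and the Cauchy–Schwarz inequality give, for every vector $\boldsymbol v$,
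$$\mathbb E_q(\boldsymbol v^{\mathrm T}\boldsymbol f)^2\le d\,\boldsymbol v^{\mathrm T}K\boldsymbol v. \tag{11}$$
Taking $\boldsymbol v=\boldsymbol e_j$ gives $\sigma_j^2(1+t_j^2)\le dK_{jj}$.

(b) The entry $(K^{-1}\Sigma)_{jj}$ is the covariance of $(K^{-1}\boldsymbol f)_j$ and $f_j$ under $q$. By (11), its absolute value is at most $\sigma_j\sqrt{d\,(K^{-1})_{jj}}$. So (a) and (6) give, uniformly over fixed points,
$$A_j+B_j\to1\qquad(n\to\infty). \tag{12}$$
Let $p$ be the fraction of the labels at input $j$ that agree with the sign of $t_j$. By (4) and the light-tail condition,
$$A_j+B_j=n\eta|t_j|\phi(t_j)\Big[\frac{p-(1-\varepsilon)}{\varepsilon(1-\varepsilon)}+o(1)\Big]. \tag{13}$$
Since $p\le1-\varepsilon-\delta$, this is negative for large $n$, contradicting (12). □

Take any dataset and add enough cancelling pairs at one input. The exact posterior does not change, and EP still has a fixed point. QP has none, and neither does a rule that applies any fixed positive fraction of QP's variance reduction.

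## 6 Well-Specified Data

Theorem 4(b) needs more disagreement among the labels than the model predicts. Labels drawn from the model lie at the boundary of that condition, so their fluctuations decide the outcome.

Fix a true latent vector $\boldsymbol f^*$ with no zero entry, and draw $n$ independent labels at each input from the likelihood. Flipping coordinates, with the corresponding change to $K$ and the labels, we may assume that $\boldsymbol f^*$ is positive. Define
$$\Psi(\boldsymbol x)_j=x_j(K^{-1}\boldsymbol x)_j,\qquad\mathcal C=\Psi\big((0,\infty)^d\big).$$
Let $p_\infty$ be the standard Gaussian measure of $\mathcal C$, and let $\kappa$ be the condition number of $K$.

**Theorem 5.** *Fix $K$, $\varepsilon\in(0,1/2)$ and $\boldsymbol f^*$ as above, and let $n\to\infty$.*

*(a) The probability that QP has a fixed point tends to $p_\infty$, and*
$$2^{-d}\le p_\infty\le\min\big\{1/2,\ e^{-d/(4\pi\kappa)}\big\}.$$
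*For diagonal $K$, $p_\infty=2^{-d}$.*

*(b) For every $\delta>0$ there is $C$ such that, for large $n$ and with probability at least $1-\delta$, every QP fixed point satisfies, for all $j$,*
$$\frac1C\le\frac{\mu_j}{n^{-1/4}\log n}\le C,\qquad\frac1C\le\frac{\sigma_j}{n^{-1/4}\sqrt{\log n}}\le C .$$

*Proof.* Let $k_j$ count the negative labels at input $j$, and put $\xi_j^{(n)}=(n\varepsilon-k_j)/\sqrt{n\varepsilon(1-\varepsilon)}$. By the central limit theorem and Skorokhod's representation, we may assume that $\boldsymbol\xi^{(n)}\to\boldsymbol\xi\sim\mathcal N(\boldsymbol 0,\mathrm{Id})$ almost surely. Almost surely, $\boldsymbol\xi$ has no zero entry and, by Sard's theorem, is a regular value of $\Psi$. Fix such a realization.

**Step 1: expansions.** By Lemma 1(a), $A_j$ and $B_j$ are continuous functions of $t_j$. Put $b=(1-\varepsilon)b_++\varepsilon b_-$. As $n\to\infty$ and $t\to+\infty$, (4) and Lemma 1(b) give
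$$A_j(t)=\eta t\phi(t)\Big[\frac{\sqrt n\,\xi_j^{(n)}}{\sqrt{\varepsilon(1-\varepsilon)}}+O\big(nt^3\phi(t)\big)\Big],\qquad B_j(t)\sim\frac{nb\,\phi(t)}{t^3}. \tag{14}$$
Let $\bar t>0$ solve $nb\,\phi(\bar t)=\bar t^{\,3}$, so that $\bar t\sim\sqrt{2\log n}$. Set
$$e_n=\frac{\eta\,\bar t^{\,4}}{b\sqrt{n\varepsilon(1-\varepsilon)}}\asymp\frac{\log^2n}{\sqrt n}.$$
Uniformly for bounded $u$, (14) becomes
$$B_j(\bar t+u/\bar t)\to e^{-u},\qquad A_j(\bar t+u/\bar t)/e_n\to\xi_je^{-u}. \tag{15}$$

**Step 2: location of the fixed points.** Consider fixed points along any subsequence of $n$. By Theorem 4(a) and (12), $|t_j|\to\infty$ and $A_j+B_j\to1$. If $t_j<0$, then $p\to\varepsilon$ in (13), which makes $A_j+B_j$ negative. So $t_j\to+\infty$.

If $t_j\ge\log n$ infinitely often, (14) gives $A_j+B_j\to0$ along those indices. So eventually $t_j<\log n$, and
$$A_j/B_j=O\big(t_j^4/\sqrt n+t_j^7\phi(t_j)\big)\to0 .$$
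Hence $B_j\to1$, which means that $\phi(t_j)/t_j^3\sim\phi(\bar t)/\bar t^{\,3}$. The derivative of $\log(\phi(t)/t^3)$ is less than $-t$. Therefore $t_j^2-\bar t^{\,2}\to0$, and so $\bar t\,(t_j-\bar t)\to0$.

By (7) and (15), the positive vectors $\boldsymbol x=\boldsymbol\mu/\sqrt{e_n}$ satisfy $\Psi(\boldsymbol x)\to\boldsymbol\xi$. They are bounded, because $\sum_j\Psi(\boldsymbol x)_j=\boldsymbol x^{\mathrm T}K^{-1}\boldsymbol x$. Their limit points solve $\Psi(\boldsymbol x)=\boldsymbol\xi$ and thus have no zero entry. This proves (b), since $\sigma_j=\mu_j/t_j$. It also shows that if $\boldsymbol\xi\notin\mathcal C$, there is no fixed point for large $n$.

**Step 3: existence.** Suppose that $\boldsymbol\xi=\Psi(\boldsymbol x^*)$ with $\boldsymbol x^*$ positive. For $(\boldsymbol u,\boldsymbol x)$ in a small closed ball around $(\boldsymbol 0,\boldsymbol x^*)$, set
$$t_j=\bar t+u_j/\bar t,\qquad T=\operatorname{diag}\big(\bar t^{\,2}/(e_nx_j^2)\big),\qquad\Sigma=(K^{-1}+T)^{-1},\qquad\mu_j=t_j\sigma_j .$$
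The diagonal entries of $T$ tend to infinity. Hence, uniformly on the ball, $T_{jj}\sigma_j^2\to1$ and $\boldsymbol\mu/\sqrt{e_n}\to\boldsymbol x$. By Lemma 2, any zero of the continuous map
$$F_n(\boldsymbol u,\boldsymbol x)=\Big(T_{jj}\sigma_j^2-A_j-B_j,\ \ \frac{\mu_j(K^{-1}\boldsymbol\mu)_j-A_j}{e_n}\Big)_{j\le d}$$
gives a fixed point. By (15), $F_n$ converges uniformly to
$$F(\boldsymbol u,\boldsymbol x)=\big(1-e^{-u_j},\ \Psi(\boldsymbol x)_j-\xi_je^{-u_j}\big)_{j\le d}.$$
The map $F$ vanishes at $(\boldsymbol 0,\boldsymbol x^*)$. Its Jacobian there is block triangular, and it is invertible because $\boldsymbol\xi$ is a regular value. So $F$ has Brouwer degree $\pm1$ on a small enough ball, and $F_n$ has a zero there for all large $n$. Together with Step 2, this shows that the probability of a fixed point tends to $p_\infty$.

**Step 4: bounds on $p_\infty$.** For positive $\boldsymbol\xi$, the function $\frac12\boldsymbol x^{\mathrm T}K^{-1}\boldsymbol x-\sum_j\xi_j\log x_j$ has a minimizer in $(0,\infty)^d$, and there $\Psi(\boldsymbol x)=\boldsymbol\xi$. So $\mathcal C$ contains the positive orthant, with equality for diagonal $K$.

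Conversely, every $\boldsymbol\xi=\Psi(\boldsymbol x)\in\mathcal C$ satisfies
$$\sum_j|\xi_j|\le\|\boldsymbol x\|\,\|K^{-1}\boldsymbol x\|\le\sqrt\kappa\;\boldsymbol x^{\mathrm T}K^{-1}\boldsymbol x=\sqrt\kappa\sum_j\xi_j .$$
This gives $p_\infty\le1/2$. Moreover, $\sum_j\xi_j-\kappa^{-1/2}\sum_j|\xi_j|$ is $2\sqrt d$-Lipschitz and has mean $-d\sqrt{2/(\pi\kappa)}$. By Gaussian concentration, it is nonnegative with probability at most $e^{-d/(4\pi\kappa)}$. □

The likelihood is constant on orthants, so the exact posterior tends to the prior conditioned on the orthant of $\boldsymbol f^*$. The fixed points of QP tend instead to the point mass at the origin. EP's fixed points keep $\mathbb E_q[\boldsymbol f^{\mathrm T}K^{-1}\boldsymbol f]=d$, although we do not claim that their variances are consistent.

The collapse affects prediction. Take a test input whose latent value has positive conditional variance given $\boldsymbol f$. Under the fixed points of QP, the predicted probability of either label tends to $1/2$. For $d=1$ and prior correlation $\rho$ between the training and test values, the exact predicted probability of a positive label tends to $1/2+\eta\arcsin(\rho)/\pi$.

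## 7 Collapse of the Iteration

In this section, we compare the algorithms as they are run. The sites start at $\tau_i=\nu_i=0$, and each sweep updates every site once, sequentially and without damping. We keep the label noise but change the decision region:
$$p(y\mid f)=\ell\big(y\sin(\omega\log|f|)\big).$$
There is one input, with prior $\mathcal N(0,\gamma)$ and $n/2$ labels of each sign. The exact posterior is again the prior.

**Theorem 6.** *For each $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following holds in this model for all large even $n$ and $\omega=c\sqrt n$. The EP iteration converges to $\mathcal N\big(0,\gamma(1+O(e^{-\omega/3}))\big)$. After $k$ sweeps, the QP iterate has mean zero and variance at most $2^{-k}\gamma$.*

*Proof.* The likelihood is even in $f$, so all means stay zero. Let $x=1/\gamma+\sum_{l\ne i}\tau_l$ be the cavity precision. The standardized tilted density is proportional to
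$$\phi(u)\big(1+\eta\operatorname{sgn}\sin(\omega\log|u|+\psi)\big),$$
where $\psi=-\frac\omega2\log x$, with $\pi$ added for a negative label. If the rule assigns the variance $s^2$ to this density, the update is $\tau_i\leftarrow x\,g_i(x)$ with $g_i=s^{-2}-1$.

**EP.** For a standard normal $U$ and $r\in\{0,2\}$, put $m_r(\psi)=\mathbb E\big[|U|^r\operatorname{sgn}\sin(\omega\log|U|+\psi)\big]$. The tilted variance is $(1+\eta m_2)/(1+\eta m_0)$. The series $\operatorname{sgn}\sin v=\frac4\pi\sum_{k\text{ odd}}\sin(kv)/k$ has uniformly bounded partial sums, so we may integrate it term by term. By Stirling's formula, for $v\ge1$,
$$\big|\mathbb E|U|^{r+\mathrm iv}\big|=\frac{2^{r/2}}{\sqrt\pi}\Big|\Gamma\Big(\frac{r+1+\mathrm iv}2\Big)\Big|=O\big(ve^{-\pi v/4}\big).$$
Hence $m_r$ and $\omega\,m_r'$ are $O(e^{-\omega/2})$, uniformly in $\psi$. It follows that $|g_i|+|xg_i'|\le\delta$ for some $\delta=O(e^{-\omega/2})$.

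For large $n$ we have $n\delta\le1/4$. On the box $\max_i|\tau_i|\le2\delta/\gamma$, every cavity precision lies in $[1/(2\gamma),3/(2\gamma)]$, so the updates preserve the box. Each updated value is a $\frac14$-Lipschitz function of the sites in the maximum norm. The box therefore contains a unique fixed point, and each sweep divides the distance to it by at least four. Its precision is within $2n\delta/\gamma=O(e^{-\omega/3})/\gamma$ of $1/\gamma$.

**QP.** Fix a smooth, nonnegative, nonzero function $\chi$ supported in $(1,2)$. The test function $\chi(u)\sin(\omega\log u+\psi)$ is $O(\omega)$-Lipschitz. By integration by parts, its expectation under $\mathcal N(0,s^2)$ is $O(1/\omega)$, uniformly in $s>0$ and $\psi$. Since $|\sin|\ge\sin^2$, its tilted expectation is at least $\frac\eta2\int\chi\phi-o(1)$, uniformly in $\psi$.

The tilted law is thus at $\mathrm W_1$ distance, and hence at $\mathrm W_2$ distance, $\Omega(1/\omega)$ from every centered Gaussian. Its variance is $1+O(e^{-\omega/2})$. By (1), $s^2\le1-c_1/\omega^2$ for large $\omega$, where $c_1>0$ depends only on $\varepsilon$. Choose $c=\sqrt{c_1}/2$. Then $g_i(x)\ge4/n$ for all $x>0$.

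After the first sweep, every site has $\tau_i\ge4/(n\gamma)$. Whenever all sites are at least $\tau>0$, an updated site is at least $4(n-1)\tau/n\ge2\tau$. Each later sweep therefore doubles the lower bound, and after $k\ge1$ sweeps the total precision is at least $2^{k+1}/\gamma$. □

In the preprint version of their paper, Zhang et al. interpret QP as coordinate descent on the Wasserstein distance to the posterior, assuming that the cavities are accurate. Theorem 6 shows that this assumption cannot be dropped: the distance starts at $0$ and tends to $\sqrt\gamma$.

## 8 Conclusions

QP's one-step variance reduction does not extend to a guarantee of accuracy, or even of the existence of a fixed point, for all bounded likelihoods. Under label noise, the reductions must sum to less than the number of distinct inputs. For small noise, two labels can violate this constraint. Well-specified replicated data either remove every fixed point or force all of them towards the origin.

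The obstruction applies to every shrinking rule in the sense of Definition 1, so changing the divergence or reducing the size of the correction cannot remove it within that class. An equivariant rule that lowers the variance safely would have to give up one of the conditions, most naturally that of keeping EP's mean. Whether the $L^p$ Wasserstein projections with $p\ne2$, which generally move the mean, avoid collapse remains open.

## References

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics.

Cunningham, J. P., Hennig, P., and Lacoste-Julien, S. (2011). Gaussian probabilities and expectation propagation. arXiv:1111.6832.

Dehaene, G. and Barthelmé, S. (2015). Bounding errors of expectation-propagation. In *Advances in Neural Information Processing Systems*.

Dehaene, G. and Barthelmé, S. (2018). Expectation propagation in the large data limit. *Journal of the Royal Statistical Society, Series B*, 80(1):199–217.

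del Barrio, E., Cuesta-Albertos, J. A., Matrán, C., and Rodríguez-Rodríguez, J. M. (1999). Tests of goodness of fit based on the $L_2$-Wasserstein distance. *Annals of Statistics*, 27(4):1230–1239.

Hernández-Lobato, D., Hernández-Lobato, J. M., and Dupont, P. (2011). Robust multi-class Gaussian process classification. In *Advances in Neural Information Processing Systems*.

Heskes, T. and Zoeter, O. (2002). Expectation propagation for approximate inference in dynamic Bayesian networks. In *Uncertainty in Artificial Intelligence*.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kim, H.-C. and Ghahramani, Z. (2006). Bayesian Gaussian process classification with the EM-EP algorithm. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 28(12):1948–1959.

Minka, T. P. (2001). Expectation propagation for approximate Bayesian inference. In *Uncertainty in Artificial Intelligence*.

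Opper, M. and Winther, O. (2000). Gaussian processes for classification: Mean-field algorithms. *Neural Computation*, 12(11):2655–2684.

Opper, M. and Winther, O. (2005). Expectation consistent approximate inference. *Journal of Machine Learning Research*, 6:2177–2204.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6(3):587–600.

Wang, B. and Wei, P. (2026). Relative Wasserstein angle and the problem of the $W_2$-nearest Gaussian distribution. arXiv:2601.22355.

Zhang, R., Walder, C. J., Bonilla, E. V., Rizoiu, M.-A., and Xie, L. (2020). Quantile propagation for Wasserstein-approximate Gaussian processes. In *Advances in Neural Information Processing Systems*. Preprint arXiv:1912.10200.

## A Proof of Proposition 1

For a pair of moments $\boldsymbol m=(m_1,m_2)$ with $m_2>m_1^2$, define
$$G_i(\boldsymbol m)=\sup_{\lambda_1\in\mathbb R,\ \lambda_2<0}\Big\{\lambda_1m_1+\lambda_2m_2-\log\int p(y_i\mid f)\,e^{\lambda_1f+\lambda_2f^2}\,\mathrm df\Big\}.$$
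Let $G$ be the same function with the likelihood replaced by $1$. Both exponential families are regular and minimal, with support $\mathbb R$. Their mean maps are therefore diffeomorphisms onto $\{m_2>m_1^2\}$, with inverses $\nabla G_i$ and $\nabla G$ (Brown, 1986, Ch. 3). The bounds on the likelihood give $-\log(1-\varepsilon)\le G_i-G\le-\log\varepsilon$.

For a nondegenerate Gaussian $q$ with marginal moments $\boldsymbol m_j$, put
$$\mathcal E(q)=\mathrm{KL}(q\,\|\,\mathcal N(\boldsymbol 0,K))+\sum_j\sum_{i\sim j}(G_i-G)(\boldsymbol m_j).$$
The first term has compact sublevel sets, and the second is smooth and bounded. So $\mathcal E$ has a minimizer $q$, and comparison with the prior gives the stated bound on KL.

Differentiating in the first and second moments shows that the natural parameter of $q$ is that of the prior plus the terms $(\nabla G-\nabla G_i)(\boldsymbol m_j)$. Take these terms as the sites. The $i$th cavity then has natural parameter $\nabla G_i(\boldsymbol m_j)$. It is proper, and its tilted distribution has moments $\boldsymbol m_j$. □

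## B Proof of Lemma 1

### B.1 Monotonicity

The function $t$ is continuous and tends to $\pm\infty$ as $z\to\pm\infty$, so it suffices to prove that it is injective. Suppose that $t(z)=t(z')$. Rescale $P_z$ by $1/s(z)$ and $P_{z'}$ by $1/s(z')$. The resulting laws have equal means and $S=1$. The difference $\Delta$ of their quantile functions is continuous and satisfies $\int\Delta=\int\Delta\,\Phi^{-1}=0$.

Suppose that $\Delta\not\equiv0$. The first condition forces a sign change. If there were only one, at $u_0$, then $\Delta\cdot(\Phi^{-1}-\Phi^{-1}(u_0))$ would have constant sign and zero integral, which is impossible. So $\Delta$ changes sign at least twice, and so does the difference of the distribution functions. That difference vanishes at $\pm\infty$, so the difference of the densities changes sign at least three times.

However, $\ell$ cancels from the ratio of the two densities, whose logarithm is a polynomial of degree at most two. This is a contradiction. Hence the two laws coincide, which forces $z=z'$.

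### B.2 Tails of the Defect

Implicit constants here depend on $\varepsilon$. Let $m=\Phi(-|z|)$. Put $\theta=\varepsilon/(1-\varepsilon)$ for $z>0$ and $\theta=(1-\varepsilon)/\varepsilon$ for $z<0$. For $X\sim P_z$, the variable $\operatorname{sgn}(z)(X-z)$ is a standard normal reweighted by $\theta$ on $(-\infty,-|z|)$. Its quantile function is $\Phi^{-1}\circ H$, where, with $C=1+(\theta-1)m$,
$$H(u)=\begin{cases}Cu/\theta,&u\le\theta m/C,\\ 1-C(1-u),&u>\theta m/C.\end{cases}$$
Put $\Delta=\Phi^{-1}\circ H-\Phi^{-1}$ and $D=\int_0^1\Delta^2=\mathrm W_2^2(P_z,\mathcal N(z,1))$. With $I=\phi\circ\Phi^{-1}$, we have $\Delta(u)=\int_u^{H(u)}\mathrm dv/I(v)$. Recall that $I(u)=I(1-u)$, and that $I(u)\sim u\sqrt{2\log(1/u)}$ as $u\to0$.

For fixed $w>0$, $H(mw)/m$ tends to $g(w)$, where $g(w)=w/\theta$ for $w\le\theta$ and $g(w)=w+1-\theta$ otherwise. Since $2\log(1/m)\sim z^2$,
$$|z|\,\Delta(mw)\to\log\big(g(w)/w\big).$$

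The ratios $H(u)/u$ and $(1-H(u))/(1-u)$ are bounded above and away from zero. Also $|H(u)-u|\lesssim\min\{u,m(1-u)\}$. Hence
$$|\Delta(u)|\lesssim\min\{u,m(1-u)\}/I(u).$$
For $u=mw\le\sqrt m$ we have $I(u)\gtrsim u|z|$, so $z^2\Delta^2\lesssim\min\{1,w^{-2}\}$. For $u>\sqrt m$ we use $I(u)\gtrsim u(1-u)$, and this range contributes $O(m^{3/2})=o(m/z^2)$ to $D$. Dominated convergence gives
$$D\sim\frac m{z^2}\int_0^\infty\log^2\frac{g(w)}w\,\mathrm dw .$$
The integral is finite and positive. Call it $b_+$ or $b_-$ according to the sign of $z$. Since $m\sim\phi(z)/|z|$, we obtain $D\sim b_\pm\phi(z)/|z|^3$.

Finally, (1) gives $D=\beta+h^2+(s-1)^2$. Here $h=O(\phi(z))$ and $|s-1|\le|hM+\beta|=O(|z|\phi(z))$. Both squares are $o(D)$, so $\beta\sim D$. □

## C Proof of Corollary 1

Divide the latent values by $\sqrt\gamma$. The prior covariance, still written $K$, now has unit diagonal. The likelihood becomes $\ell_\gamma(yf)$, where $\ell_\gamma(x)=\varepsilon+\eta\Phi(\sqrt\gamma\,x)$. Consider any sequence with $\gamma\to\infty$ and $\rho\to1$.

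The product $\ell_\gamma(f_1)\ell_\gamma(-f_2)$ lies in $[\varepsilon^2,1]$ and tends to $\varepsilon(1-\varepsilon)$ in prior probability. So the exact marginal variances tend to $1$.

Now take fixed points of EP or of QP along the sequence. The site relations in the proof of Lemma 2 give
$$\mathbb E_q[\boldsymbol f^{\mathrm T}K^{-1}\boldsymbol f]=2+\sum_{i=1}^2\Big(\frac{\sigma_i^2+\mu_i(\mu_i-a_i)}{c_i}-1\Big).$$
Since $\sigma_i^2$ is at most the tilted variance, the $i$th summand is at most the tilted expectation of $f(f-a_i)/c_i-1$. By Gaussian integration by parts, this equals the tilted expectation of $y_if\,\ell_\gamma'(y_if)/\ell_\gamma(y_if)$, which is at most $1/\varepsilon$. As in (11), the second moments of $q$ are therefore bounded, and $\mathbb E_q(f_1-f_2)^2=O(1-\rho)\to0$.

Suppose that $\max\{\sigma_1,\sigma_2\}$ stays away from zero along a subsequence. Along a further subsequence, both means tend to some $\mu$ and all entries of $\Sigma$ tend to some $\sigma^2>0$. The tilted density is at most $1/\varepsilon$ times the cavity density. Together with (2), this gives
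$$\sigma_i^2+(\mu_i-a_i)^2\le c_i/\varepsilon,\qquad\sigma_i\ge\varepsilon\sqrt{c_i/2}.$$
We may thus assume that the cavities converge to proper Gaussians, and hence that the sites converge. By dominated convergence, the tilted distributions converge in $\mathrm W_2$ to those formed with $\ell$. Both rules are continuous in $\mathrm W_2$.

Passing to the limit in $\Sigma+KT\Sigma=K$ and $\boldsymbol\mu=K(\boldsymbol\nu-T\boldsymbol\mu)$ gives
$$\sigma^2(1+\tau_1+\tau_2)=1,\qquad\mu(1+\tau_1+\tau_2)=\nu_1+\nu_2 .$$
The limit is therefore a fixed point of the balanced model with $n=2$ and unit prior variance.

For QP this contradicts Theorem 3, so both variances tend to zero. This proves (b). For EP, choose the fixed points given by Proposition 1. Their marginals have bounded KL divergence from $\mathcal N(0,1)$, so their variances stay away from zero. By Theorem 2, every limit has $\sigma^2=1$. This proves (a). □
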